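# WORST-CASE COMPLEXITY OF MM ALGORITHMS FOR GENERALIZED BRADLEY–TERRY MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long the MM algorithms of Hunter (2004) for paired comparisons can take on data sets of at most $N$ games that have a unique maximum likelihood estimate. With equal starting strengths and simultaneous updates, the Bradley–Terry algorithm needs $2^{N/5+O(\log N)}$ iterations in the worst case to bring the parameters within a constant factor of the estimate. For each of the home-field advantage, Rao–Kupper and Davidson models, which have just one more parameter, the answer is $2^{N^2/10+O(N\log N)}$. The quadratic exponent arises only outside Hunter's sufficient conditions for convergence, under which $2^{O(N)}$ iterations suffice. From a worst-case starting point, no minorizing function that separates the parameters can do better than halve the two leading exponents. The proofs rest on sharp bounds for the size of the estimate. For instance, two fitted Bradley–Terry strengths never differ by a factor greater than $4^{N/5}$.

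*AMS subject classifications.* 62F07, 65K05, 68Q25.

*Key words and phrases.* Bradley–Terry model, home-field advantage, iteration complexity, maximum likelihood estimation, MM algorithm, ties.

## 1. Introduction

When teams meet in pairs, the model of Bradley and Terry (1952) gives team $i$ a positive strength $\gamma_i$ and sets

$$P(i\text{ beats }j)=\frac{\gamma_i}{\gamma_i+\gamma_j}.\tag{1}$$

The classical method of fitting it is the iteration of Zermelo (1929) and Ford (1957), which Lange, Hunter and Yang (2000) recognized as a minorization–maximization (MM) algorithm. Hunter (2004) derived MM algorithms for models with a home-field advantage or with ties. He proved that they converge under simple conditions, and emphasized that the parameters converge, which is more than convergence of the likelihood. This paper asks what the best quantitative form of that guarantee is.

Several rates of convergence are now known. Vojnovic, Yun and Zhou (2023) prove linear rates for the Bradley–Terry, Rao–Kupper and related models, with constants that depend exponentially on an assumed bound for the log-strengths. Qu, Galichon, Gao and Ugander (2023) obtain rates through a connection with Sinkhorn's matrix scaling algorithm. Han, Lu and Xu (2026) compute local rates for Zermelo's iteration and for the variants of Newman (2023). All of these rates involve the fitted parameters or bounds on them. Since matrix scaling factors can be exponentially large [Kalantari and Khachiyan (1996)], one expects an exponential worst case for model (1).

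We find its exact exponent: the worst case for $N$ games is $2^{N/5}$ iterations, up to a polynomial factor. We also show that one additional parameter changes the order of the exponent, from $N/5$ to $N^2/10$. The constant $1/10$ is the same for all three generalizations. To our knowledge, neither the exponents nor this difference between the models has appeared before.

Section 2 describes the algorithms and states the results. Section 3 bounds the size of the estimate, and Section 4 deduces the upper bounds on the number of iterations. Section 5 constructs matching data sets, and Section 6 gives a numerical example with 40 games. Most of the lemmas are proved in the Appendix.

## 2. Models, algorithms and main results

We call (1) the *basic* model. Each of the three *generalized* models has a further parameter $\theta$. In the home-field advantage model [Agresti (1990)],

$$P(i\text{ beats }j)=\frac{\theta\gamma_i}{\theta\gamma_i+\gamma_j}\quad\text{if }i\text{ is at home},\qquad\theta>0.\tag{2}$$

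In the model of Rao and Kupper (1967),

$$P(i\text{ beats }j)=\frac{\gamma_i}{\gamma_i+\theta\gamma_j},\qquad\theta>1,\tag{3}$$

and the remaining probability goes to a tie. In the model of Davidson (1970),

$$P(i\text{ beats }j):P(j\text{ beats }i):P(\text{tie})=\gamma_i:\gamma_j:\theta\sqrt{\gamma_i\gamma_j},\qquad\theta>0.\tag{4}$$

Put $\phi=\ln\theta$ and $b_i=\ln\gamma_i$, except that $b_i=\frac12\ln\gamma_i$ in model (4). In the basic model, fix $\theta=1$. Write $z=(b,\phi)$ and $\sigma(x)=1/(1+e^{-x})$. The log-likelihood $\ell(z)$ is a sum of terms $\ell_e$, one for each game $e$. There are at most $N$ games, and $N$ is taken to be sufficiently large. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

We record the data as a directed graph with signed arcs. A decisive game gives an arc from winner to loser. Its sign is $0$ in model (1), is $+1$ for a home win and $-1$ for an away win in model (2), and is $-1$ in models (3) and (4). A tie gives two opposite arcs, both of sign $+1$. The *margin* of an arc $i\to j$ of sign $h$ is $\xi=b_i-b_j+h\phi$.

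In models (1)–(3), a decisive game has probability $\sigma(\xi)$. The other probabilities are

$$\begin{aligned}
\text{tie in (3):}\quad&\sigma(\xi_1)\sigma(\xi_2)(1-e^{-2\phi}),\\
\text{win in (4):}\quad&(1+e^{-\xi}+e^{-2\xi-2\phi})^{-1},\\
\text{tie in (4):}\quad&(1+e^{-\xi_1}+e^{-\xi_2})^{-1}.
\end{aligned}\tag{5}$$

Consequently, for every arc of a game $e$,

$$\ell_e\le\ln\sigma(\xi)\le\min(\xi,0).\tag{6}$$

**ASSUMPTION A.** The graph is strongly connected. In a generalized model, it also has a directed cycle of positive total sign and one of negative total sign.

**LEMMA 1.** *The likelihood has a maximizer $\hat z$, unique up to a common shift of the $b_i$, if and only if Assumption A holds. In that case, $\ell(z)\ge-K$ implies that $|\phi|$ and all $|b_i-b_j|$ are at most $3N^2K$.*

The first assertion is a form of the usual separation criterion [Albert and Anderson (1984) and Butler and Whelan (2004)]. For the generalized models, Hunter (2004) works under a stronger hypothesis.

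**ASSUMPTION H.** In model (2), the home wins and the away wins each form a strongly connected graph on all the teams. In models (3) and (4), the wins form such a graph and there is at least one tie.

To describe the algorithms, let $W_i$ be the number of wins of team $i$, with a tie counted as $1$ in model (3) and as $1/2$ in model (4). In models (1), (2) and (4), let $E_i$ be the expectation of $W_i$ at the current parameters. In model (3), let

$$E_i=\sum_j\left(\frac{n_{ij}\gamma_i}{\gamma_i+\theta\gamma_j}+\frac{n_{ji}\theta\gamma_i}{\theta\gamma_i+\gamma_j}\right),$$

where $n_{ij}$ counts the games in which $i$ beat or tied $j$. In every model, $\partial\ell/\partial\ln\gamma_i=W_i-E_i$ and $\sum_iE_i=\sum_iW_i$.

The minorizations in Section 3 of Hunter (2004) state that adding $\delta_i$ to each $\ln\gamma_i$, with $\theta$ fixed, increases $\ell$ by at least

$$\sum_i\bigl[W_i\delta_i-E_i(e^{\delta_i}-1)\bigr].\tag{7}$$

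Maximizing (7) gives

$$\gamma_i\leftarrow\gamma_iW_i/E_i.\tag{8}$$

In each model, $E_i/\gamma_i$ is nonincreasing in every strength. Thus the map (8) is order preserving and homogeneous of degree 1. We omit renormalization, which does not affect ratios of strengths.

One iteration applies (8) to all teams, either *simultaneously* or *cyclically*, and then takes an MM step in $\theta$ at the new strengths. In models (2) and (4), this step is $\theta\leftarrow\theta W_0/E_0$, where $W_0$ and $E_0$ are the observed and expected numbers of home wins or of ties. In model (3) with $T$ ties, it maximizes $T\ln(\theta'^2-1)-Y\theta'$ over $\theta'$:

$$\theta\leftarrow\frac TY+\sqrt{1+\frac{T^2}{Y^2}},\qquad Y=\sum_{i,j}\frac{n_{ij}\gamma_j}{\gamma_i+\theta\gamma_j}.\tag{9}$$

(The two displayed updates of $\theta$ in Hunter's paper appear to contain misprints. We use the maximizers of the minorizing functions.)

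Under Assumption A we have $W_i\ge1/2$. An update (8) with $\delta_i=\ln(W_i/E_i)$ therefore increases $\ell$ by at least

$$W_i(\delta_i+e^{-\delta_i}-1)\ge\tfrac13W_i\min(1,\delta_i^2)\ge\tfrac16\min(1,\delta_i^2).\tag{10}$$

We measure error by $G(z)=\ell(\hat z)-\ell(z)$ and by $d(z)=\|z-\hat z\|$, where

$$\|(v,\psi)\|=\max\Bigl\{\max_{i,j}|v_i-v_j|,\ |\psi|\Bigr\}.$$

The *standard start* has all $\gamma_i=1$ and, in a generalized model, $\theta=2$. Its log-likelihood is at least $-2N$. Finally, set

$$(R_N,\Lambda)=\begin{cases}(N/5,\ 1)&\text{in the basic model},\\(N^2/10,\ N)&\text{in each generalized model}.\end{cases}$$

**THEOREM 1.** *Fix one of the four models, and run the simultaneous algorithm from the standard start. Let $k^*(N)$ be the largest number of iterations needed to reach $d(z)\le1$, over all data sets of at most $N$ games that satisfy Assumption A. Then*

$$\log_2k^*(N)=R_N+O(\Lambda\ln N).$$

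The upper bound holds more generally.

**THEOREM 2.** *Under Assumption A, run the simultaneous or cyclic algorithm from any $z^{(1)}$ with $\ell(z^{(1)})\ge-N^3$. For $0<\varepsilon\le1$, we have $d(z^{(k)})\le\varepsilon$ whenever*

$$k\ge2^{R_N+C\Lambda\ln N}\ln(2/\varepsilon).$$

*In a generalized model satisfying Assumption H, it suffices that $k\ge2^{CN}\ln(2/\varepsilon)$.*

One might hope that a better minorizing function would avoid these bounds. Call a move from $z$ to $z'$ a *coordinatewise ascent step* if $\ell(z')\ge\ell(z)$ and if changing any single coordinate of $z$ to its value in $z'$ also does not decrease $\ell$.

Every MM step whose minorizing function is a sum of functions of the individual updated parameters is of this kind. The minorizing function may depend on the data and on earlier steps in any way. Every one-coordinate ascent update also qualifies, including the sequential updates of Newman (2023) for model (1).

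**THEOREM 3.** *For each model, there are a data set of at most $N$ games satisfying Assumption A and a starting point with $d(z)=3$ and $G(z)\le1$, from which reaching $d(z)\le1$ takes:*

(a) *at least $2^{R_N/2-C\Lambda\ln N}$ coordinatewise ascent steps;*

(b) *at least $\alpha\,2^{R_N-C\Lambda\ln N}$ steps of any method for which every step satisfies $\ell(z')-\ell(z)\ge\alpha\min\{1,(b_i'-b_i)^2\}$ for all $i$, where $\alpha>0$.*

By (10), part (b) applies to the cyclic algorithm with $\alpha=1/6$. The exponent $R_N$ in Theorem 2 is thus sharp for that algorithm as well.

## 3. The size of the estimate

Let $\kappa=(\ln4)/5$. All of the exponents come from the following inequality.

**LEMMA 2.** *If $x_1,\dots,x_p>0$, $\varepsilon\ge0$ and $\sum_j\sigma(-x_j)\ge1-\varepsilon$, then*

$$\sum_j\frac1{x_j}\ge\frac1\kappa-5\varepsilon.$$

Suppose that Assumption A holds. Call $\hat b_i$ the *height* of team $i$. In this section, orient every game from its higher team to its lower team, whatever the result, and arbitrarily if the heights agree. The *length* $a_e\ge0$ of a game is the difference of the two heights.

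At $\hat z$, the derivative $-\partial\ell_e/\partial a_e$ is congruent modulo 1 to a number $\pi_e\in[0,1)$. It is $\sigma(a_e)$ in the basic model and $\sigma(a_e\pm\hat\phi)$ for a decisive game in models (2) and (3). For a tie in model (3) and for any game in model (4), it is, respectively,

$$\sigma(a_e-\hat\phi)-\sigma(-a_e-\hat\phi)\qquad\text{and}\qquad\frac{e^{a_e}-e^{-a_e}}{e^{a_e}+e^{-a_e}+e^{\hat\phi}}.$$

Put $\eta_e=\operatorname{logit}\pi_e$ and $s_e=\sigma(-|\eta_e|)$. Define a flow by $f_e=s_e$ if $\eta_e\ge0$ and $f_e=-s_e$ otherwise. Since $f_e\equiv-\pi_e$ modulo 1, summing the likelihood equations over any set $U$ of teams gives

$$\sum_{e\text{ leaving }U}f_e-\sum_{e\text{ entering }U}f_e\in\mathbb Z.\tag{11}$$

**THEOREM 4.** *Let Assumption A hold.*

(a) *In the basic model, $\hat\gamma_i/\hat\gamma_j\le4^{N/5}$ for all $i$ and $j$. Equality is attained by some data set whenever $5$ divides $N$.*

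(b) *In each generalized model, $|\hat\phi|\le\kappa N+1$.*

PROOF. (a) Here $f_e=\sigma(-a_e)>0$. For $t$ strictly between the extreme heights, apply (11) to $U=\{i:\hat b_i>t\}$. All games on its boundary leave it, so their flows sum to at least 1. By Lemma 2, the sum of $1/a_e$ over the games spanning level $t$ is at least $1/\kappa$. When this sum is integrated over $t$, each game contributes at most 1. The range of the heights is therefore at most $\kappa N$. Equality holds for a path in which each team beats the next by four games to one.

(b) In model (2), exchanging all venues changes the sign of $\hat\phi$. In model (4), the expected number of ties is at least 1 and at most $N\hat\theta/2$, so $\hat\phi\ge-\ln N$. We may thus assume that $\hat\phi\ge\kappa N$.

We repeat the argument of (a) with heights taken modulo $\hat\phi$. For $0\le t<\hat\phi$, put $v_i=\lfloor(\hat b_i-t)/\hat\phi\rfloor$, and differentiate $\ell$ at $\hat z$ in the direction $(v,1)$. A margin $\xi$ has an integer derivative $q(t)$, equal to $\lfloor\xi/\hat\phi\rfloor$ or $\lceil\xi/\hat\phi\rceil$, and

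$$\int_0^{\hat\phi}|q(t)|\,dt=|\xi|.\tag{12}$$

Because $q\xi\ge0$, the derivative of $\ln\sigma(\xi)$ is congruent modulo 1 to $|q|\sigma(-|\xi|)$.

For a decisive game in model (2) or (3), let $\xi_e$ be its margin. For every other game, let $\xi_e=\hat\phi-a_e$. Let $q_e$ be the derivative of $\xi_e$. We claim that the derivative of $\ell_e$ is congruent to a number $r_e$ with

$$0\le r_e\le|q_e|\sigma(-|\xi_e|)+3e^{-\hat\phi}.\tag{13}$$

For decisive games in models (2) and (3), this has just been shown. For a tie in model (3), the two other factors in (5) contribute a positive amount that is at most $(2+a_e)e^{-a_e-\hat\phi}+2/(e^{2\hat\phi}-1)\le3e^{-\hat\phi}$.

In model (4), let $p_+,p_0,p_-$ be the probabilities that the higher team wins, ties and loses, and let $u=1-q_e\ge0$. The derivative is an integer minus $up_++p_0-up_-$. We may take

$$r_e=\begin{cases}(1-u)p_++(1+u)p_-,&a_e\le\hat\phi,\\(u-1)p_0+2up_-,&a_e>\hat\phi.\end{cases}$$

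Now (13) follows from $p_+\le\sigma(-\xi_e)$, $p_0\le\sigma(\xi_e)$, $p_-\le e^{-a_e-\hat\phi}$ and $u\le1+a_e$.

Some $r_e$ is positive. In models (3) and (4), this is so for any tie. In model (2), the $q_e$ cannot all vanish on a cycle of nonzero total sign. Since the derivative of $\ell$ is zero, $\sum_er_e$ is a positive integer. Lemma 2, with $|\xi_e|$ repeated $|q_e|$ times, gives

$$\sum_{e:\,\xi_e\ne0}\frac{|q_e(t)|}{|\xi_e|}\ge\frac1\kappa-15Ne^{-\hat\phi}.$$

Integrating with the help of (12) yields $\hat\phi\le\kappa N+15\kappa N\hat\phi e^{-\hat\phi}\le\kappa N+1$. □

A long game carries exponentially little information. The speed of the algorithms therefore depends on whether the shorter games identify the parameters. In model (2), call a cycle of games *unbalanced* if a traversal of it takes different numbers of steps from host to visitor and from visitor to host.

**LEMMA 3.** *Let $B=\kappa N/2+1$ in the basic model and $B=\kappa N^2/4+CN\ln N$ in the generalized models. Under Assumption A:*

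(a) *the games of length at most $B$ connect all the teams;*

(b) *in model (2), these games contain an unbalanced cycle.*

Note that $e^B=2^{R_N+O(\Lambda\ln N)}$. We prove (a) here and (b) in the Appendix.

PROOF OF (a). Split the teams into nonempty sets $V_1$ and $V_2$, and let $D$ be the least length of a game between them. We must show that $D\le B$.

*The basic model.* We may assume that $D\ge\kappa N/2$. The games across the split carry total flow at most $Ne^{-D}<1$, so by (11) the net flow across it is zero.

A flow with values in $[0,1]$ and integer net outflows is a convex combination of $0$–$1$ flows with the same net outflows [Schrijver (1986), Chapter 19]. Choose one such flow $g$ that uses a game across the split. It must use such games in both directions. Let $t_j$ be the greatest height at which a game used by $g$ leaves $V_j$.

For $t_2-D<t<t_1$, put $U=\{i\in V_1:\hat b_i>t\}$. Some game used by $g$ leaves $U$. None enters it, because games run downward and those coming from $V_2$ end at height at most $t_2-D$. So the net outflow of $g$ from $U$, and hence that of $f$, is at least 1. The games inside $V_1$ that span level $t$ therefore carry flow at least $1-Ne^{-D}$.

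Apply Lemma 2 and integrate over $t$. The number of games inside $V_1$ is at least

$$(t_1-t_2+D)(1/\kappa-5Ne^{-D}).$$

Adding the corresponding bound for $V_2$ gives $N\ge2D(1/\kappa-5Ne^{-D})$, so $D\le\kappa N/2+1$.

*The generalized models.* Put $\Phi=|\hat\phi|+2$ and $\lambda=\ln(2N)$. The formulas for $\pi_e$ give

$$|\eta_e-a_e|\le\Phi\qquad\text{if }a_e\ge1.\tag{14}$$

For a tie in model (3), this uses the facts that $\sigma(-a_e-\hat\phi)$ is at most $e^{-a_e}\sigma(a_e-\hat\phi)$ and at most $\sigma(\hat\phi-a_e)$. In model (4), it follows from $e^{\eta_e}=(e^{a_e}-e^{-a_e})/(e^{\hat\phi}+2e^{-a_e})$.

By the pigeonhole principle, there is a $\tau\in[D-\Phi-N\lambda,\ D-\Phi]$ such that no $\eta_e$ lies in $[\tau-\lambda,\tau)$. If $\tau\le\Phi+\lambda$, then $D=O(N\ln N)$ and we are done. Otherwise, call a game *long* if $a_e\ge1$ and $\eta_e\ge\tau$, and *short* if not. Then

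$$\begin{aligned}&0<f_e<e^{-\tau}<1/(2N)&&\text{for long games},\\&s_e>Ne^{-\tau}&&\text{for short games with }a_e\ge1.\end{aligned}\tag{15}$$

Call the connected components of the short games *clusters*. There are at least two, since all games across the split are long. By (11) and (15), each cluster has net outflow zero, so some long game leaves it. Hence there is a directed cycle of long games through two or more distinct clusters. Each of these games descends by at least $\tau-\Phi$, and the height lost must be regained inside the clusters. Thus

$$2(\tau-\Phi)\le\sum_{\text{clusters}}(\text{range of heights in the cluster}).\tag{16}$$

Fix a cluster and a level $t$ strictly inside its range, and let $U$ be its set of teams above $t$. There is at least one short game on the boundary of $U$, and all such games leave $U$. We claim that

$$\sum_{\text{short }e\text{ leaving }U}\frac1{a_e}\ge\frac2{\Phi+\lambda}.\tag{17}$$

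This is clear if one of them has length below 1. Otherwise, let game 1 have the largest $s_e$ among them, and consider the integer in (11).

If that integer is nonzero, then since $s_1\le1/2$, another boundary game has $s_2\ge1/(2N)$. It is short by (15), and $|\eta_1|,|\eta_2|\le\lambda$.

If the integer is zero, some boundary game contributes with the opposite sign and has $s_2\ge s_1/N$. It too is short by (15), so it leaves $U$ and $f_1f_2<0$. Since $|\eta_1|$ and $|\eta_2|$ differ by at most $\lambda$, we get $\eta_1+\eta_2\le\lambda$.

In both cases (14) gives $a_1+a_2\le2(\Phi+\lambda)$, and (17) follows from $1/a_1+1/a_2\ge4/(a_1+a_2)$.

Integrating (17) over $t$ and summing over clusters bounds the right side of (16) by $N(\Phi+\lambda)/2$. Together with Theorem 4(b), this gives $D\le\kappa N^2/4+O(N\ln N)$. □

## 4. Upper bounds on the number of iterations

Lemma 3 bounds the curvature of the log-likelihood from below, while (10) bounds the progress made by each iteration.

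**LEMMA 4.** *Under Assumption A, $G(z)\ge\mu\min\{1,d(z)^2\}$ with $\mu=2^{-R_N-C\Lambda\ln N}$. Under Assumption H, one may take $\mu=2^{-CN}$.*

**LEMMA 5.** *Under Assumption A, both the simultaneous and the cyclic algorithm satisfy, for $k\ge2$,*

$$\ell(z^{(k+1)})-\ell(z^{(k)})\ge N^{-C}\|\nabla\ell(z^{(k)})\|_1^2.$$

PROOF OF THEOREM 2. Write $G_k$ and $d_k$ for the errors at $z^{(k)}$. Concavity and shift invariance give $G_k\le d_k\|\nabla\ell(z^{(k)})\|_1$. Unless the maximum has been reached, Lemma 5 therefore implies

$$G_k-G_{k+1}\ge N^{-C}G_k^2/d_k^2.\tag{18}$$

By Lemma 1, $d_k\le N^C$. So $1/G_k$ increases by at least $N^{-C}$ at each iteration, and

$$G_k\le N^C/k\qquad(k\ge3).\tag{19}$$

After $N^C/\mu$ iterations we have $G_k<\mu$, and from then on Lemma 4 gives $d_k^2\le G_k/\mu$. Inequality (18) becomes $G_{k+1}\le(1-N^{-C}\mu)G_k$. A further $N^C\mu^{-1}\ln(2/\varepsilon)$ iterations give $G_k\le\mu\varepsilon^2$, and hence $d_k\le\varepsilon$. □

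## 5. Data sets that attain the bounds

By a *draw* between two teams we mean one win for each in model (1), one home win for each in model (2), and one tie in models (3) and (4). Its log-likelihood is an even, strictly concave function of the difference $\Delta$ between their $b$ values. Replacing $\Delta$ by 0 increases it by at least

$$ce^{-|\phi|}\min(1,\Delta^2).\tag{20}$$

We first build a *frame* that forces two teams, $0$ and $n$, far apart. In the basic model, team $i$ beats team $i-1$ by four games to one, for $1\le i\le n$.

In a generalized model, we specify games by arcs. An arc of sign $-1$ stands for an away win in model (2) and for a win in models (3) and (4). An arc of sign $+1$ stands for a home win or a tie, respectively. The frame consists of:

- a path $n\to n-1\to\cdots\to0$ of $n$ arcs of sign $-1$;
- a path from $0$ to $n$, through new teams, of $n+5$ arcs of sign $+1$;
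- a directed triangle through $0$ and two new teams, with signs $-1,-1,+1$.

The two paths form a cycle of $L=2n+5$ games with total sign 5. The triangle will force the margins on this cycle to be close to $\ln4$, so that $\hat\phi$ is close to $\kappa L$. Every step along either path then changes the height by about $\hat\phi$. The same games thus make $\hat\phi$ of order $N$ and multiply it by $n$, which accounts for the quadratic exponent.

In all four models, we add three teams $x$, $x'$ and $n'$ to the frame. Team $n$ beats $x$ and $x$ beats $0$, both with sign $-1$ in the generalized models. Team $x'$ has one draw with $x$. Team $n'$ has $M=\lceil K_0\ln N\rceil$ draws with $n$, where $K_0$ is a large absolute constant. Take $n$ as large as a total of $N$ games allows. Assumption A holds.

Let $\bar b=\sum_iW_ib_i/\sum_iW_i$, and normalize $\hat z$ so that this mean is zero. At a simultaneous update, the value of (7) is $\sum_iW_i\delta_i\ge0$, because $\sum_iE_i=\sum_iW_i$. From the standard start the total gain in $\ell$ is at most $2N$, so

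$$0\le\bar b^{(k)}\le C\qquad\text{for all }k.\tag{21}$$

The purpose of the $M$ draws is to place this mean well above the fitted height of $x$.

**LEMMA 6.** *For these data sets, put $D=\hat b_n-\hat b_x$.*

(a) *We have $\hat b_{x'}=\hat b_x=(\hat b_0+\hat b_n)/2$, $D\ge R_N\ln2-O(\Lambda\ln N)$ and $\hat b_x\le-cM\Lambda$.*

(b) *Every $z$ with $\ell(z)\ge-2N$ has $|\phi|\le C\Lambda$.*

(c) *The simultaneous iterates from the standard start satisfy $b_n^{(k)}\ge-C\Lambda$ for all $k$, and $b_n^{(k)}\ge\hat b_n-C\Lambda$ whenever $G_k\le N^{-2}$.*

*The constants $c$ and $C$ do not depend on $K_0$.*

PROOF OF THEOREM 1. The upper bound is contained in Theorem 2. For the lower bound, let $y_k=\min(b_x^{(k)},b_{x'}^{(k)})$. Since (8) is order preserving, we may bound $y_{k+1}$ from below by first lowering both coordinates to $y_k$.

At the lowered point, the draw contributes equally to $W$ and $E$ for both teams. The win of $x$ contributes 1 to $W_x$ and at most 1 to $E_x$. Its loss contributes at most $(1+\theta^{(k)})\exp(y_k-b_n^{(k)})$ to $E_x$. It follows that

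$$e^{-y_{k+1}}\le e^{-y_k}+(1+\theta^{(k)})\exp(-b_n^{(k)}).$$

By (19), $G_k\le N^{-2}$ after $N^C$ iterations. Summing and using Lemma 6, we obtain

$$e^{-y_k}\le N^Ce^{C\Lambda}+k\exp(-\hat b_n+C\Lambda).\tag{22}$$

If $d_k\le1$, then (21) gives $y_k\le\hat b_x+C$. Since $-\hat b_x\ge cK_0\Lambda\ln N$, the first term on the right of (22) is then less than half the left side, provided that $K_0$ is large. Hence $k\ge e^{D-C\Lambda}$, and Lemma 6(a) completes the proof. □

PROOF OF THEOREM 3. Use the same data, and start from $\hat z$ with $b_x$ and $b_{x'}$ raised by 3. Only the games $n\to x$ and $x\to0$ are affected. In each of them the winner is still higher by at least $D-3$, so the initial value of $G$ is at most $G_0=e^{-D+C\Lambda}$. To reach $d(z)\le1$, at least one of $b_x$ and $b_n$ must move by 1 or more.

(a) Teams $x'$ and $n'$ take part only in their draws. By (20) and Lemma 6(b), every point with $G\le G_0$ therefore satisfies

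$$|b_x-b_{x'}|\le\omega,\qquad|b_n-b_{n'}|\le\omega,\qquad\text{where }\omega=e^{-D/2+C\Lambda}.$$

In a coordinatewise ascent step, this applies to the current point and to the point at which only $b_x$ has been changed. So $b_x$ moves by at most $2\omega$, and the same holds for $b_n$. At least $1/(2\omega)$ steps are needed.

(b) Let $\delta_1,\dots,\delta_k$ be the successive changes in a coordinate that moves by 1 or more. By the Cauchy–Schwarz inequality,

$$1\le\Bigl(\sum_j\min(1,|\delta_j|)\Bigr)^2\le k\sum_j\min(1,\delta_j^2)\le kG_0/\alpha.\qquad\square$$

## 6. A numerical example

The difference between the models is visible in small data sets. Take the home-field frame with $n=15$, add team $x$, and omit the draws. There are 38 teams and 40 games.

The likelihood equations say that the residuals $\sigma(-\xi)$ form a circulation on the arcs and that their signed sum is zero. Let the residual be $r$ on the descending path and $\rho$ on the two games of $x$. It is then $r+\rho$ on the ascending path and $\sigma(\hat\phi/3)$ on the triangle, so

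$$5r+18\rho=\sigma(\hat\phi/3)<1.$$

All 35 margins on the long cycle therefore exceed $\ln4$. Their sum is $5\hat\phi$, and it follows that

$$\hat\theta>4^7,\qquad\hat\gamma_{15}/\hat\gamma_0>4^{120}>10^{72}.$$

By contrast, Theorem 4(a) limits every ratio fitted to 40 games in the basic model to $4^8=65{,}536$.

The two games of $x$ have margins above $53\ln4$. If we start at the estimate with $b_x$ raised by 3, then $G<21\cdot4^{-53}$. All $W_i$ are at least 1, so (10) permits $\alpha=1/3$ in the proof of Theorem 3(b). The simultaneous and cyclic algorithms both need more than $4^{53}/63>10^{30}$ iterations to reduce $d(z)$ from 3 to 1.

## 7. Discussion

The two notions of convergence distinguished by Hunter (2004) are very far apart in the worst case. By (19), the log-likelihood reaches any fixed tolerance in polynomially many iterations. By (10), so do the changes in the log-strengths. On the data of Section 5, a stopping rule with a fixed tolerance for either quantity is therefore met long before the parameters are close to their limits. Theorem 3 shows that this slowness cannot be removed while the minorizing function continues to separate the parameters.

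The data sets used here are sparse and have extreme fitted strengths. They are consistent with the fast rates known for well-connected designs with bounded parameters. They also clarify the role of Assumption H. It is not needed for convergence, but it does exclude the quadratic exponent.

Several questions remain open. We have not found the exact linear exponents under Assumption H, or the exponent for the Plackett–Luce model with longer rankings. Our lower bound for the cyclic algorithm uses a specially chosen start. Finally, coordinatewise ascent includes overrelaxation, which gives a square-root speedup on certain quadratic problems [Young (1954)]. We do not know whether some such method attains the exponent $R_N/2$ on all data sets.

## APPENDIX

PROOF OF LEMMA 1. Suppose that Assumption A holds and $\ell(z)\ge-K$. By (6), every margin is at least $-K$. The margins on a directed cycle sum to $\phi$ times its total sign. There are at most $N+1$ teams, so simple cycles of the two signs give $|\phi|\le(N+1)K$. Directed paths then give $|b_i-b_j|\le N(K+|\phi|)\le3N^2K$.

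In model (3) there is a tie, so $\ell\to-\infty$ as $\phi\to0$. A maximizer therefore exists in every model. It is unique up to shifts by strict concavity. Strict concavity holds for connected designs in model (1), and for connected designs with a tie in models (3) and (4) [Hunter (2004), Lemma 2]. In model (2), a direction that fixes every margin must fix $\phi$, because some cycle has nonzero total sign, and so it is a common shift.

Conversely, if the graph is not strongly connected, some proper nonempty set of teams has no entering arc. Raising it lowers no margin. If there is no negative cycle, shortest-path distances provide $v$ with $v_i-v_j+h\ge0$ on every arc, and the direction $(v,1)$ lowers no margin. In either case, (5) shows that $\ell$ is nondecreasing along a nontrivial ray from every point, so there is no unique maximizer. The absence of a positive cycle is handled symmetrically in model (2). In models (3) and (4), it means that there are no ties, and then $\ell$ is strictly decreasing in $\theta$. □

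PROOF OF LEMMA 2. Let $F(r)=1/\ln[(1-r)/r]$ on $(0,1/2)$ and $r_j=\sigma(-x_j)$, so that $F(r_j)=1/x_j$. We have $F'=F^2/[r(1-r)]$, and $F''$ has the sign of the increasing function $2F(r)+2r-1$. Thus $F$ is first concave and then convex, with its inflection point between $0.01$ and $1/5$.

The tangent lines at $1/5$ and $1/4$ are

$$(0.0709\ldots)+(3.2521\ldots)r\qquad\text{and}\qquad-(0.1944\ldots)+(4.4188\ldots)r.$$

Both lie below $F$ on its convex part. They also lie below it at $r=0.01$, where $F>0.2$. By concavity they lie below $F$ on all of $[0.01,1/2)$. For $r<0.01$, concavity and $F(0+)=0$ give $F(r)\ge20r$.

Let $\rho$ be the sum of those $r_j$ that are at least $0.01$. If there are five or more of them, the first tangent, whose intercept is positive, bounds their contribution below by $5/\ln4-5(1-\rho)_+$. If there are at most four, the second tangent, whose intercept is negative, gives $4/\ln3-5(1-\rho)_+$. This is larger, because $4^4>3^5$. The remaining terms contribute at least $20(1-\varepsilon-\rho)_+$, and the result follows. □

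PROOF OF LEMMA 3(b). In model (2), $\eta_e=a_e+h_e\hat\phi$, where $h_e=1$ if the higher team is at home and $h_e=-1$ otherwise. Let $B_0>N$ be the bound proved in part (a), and keep $\Phi$ and $\lambda$ as before. Choose $\tau$ with

$$B_0+\Phi+\lambda<\tau\le B_0+\Phi+(N+2)\lambda$$

such that no $\eta_e$ lies in $[\tau-\lambda,\tau)$. Call a game long if $\eta_e\ge\tau$ and short otherwise. The short games connect the teams, have length at most $B_0+O(N\ln N)$, and satisfy $s_e>Ne^{-\tau}$. The long games have $0<f_e<e^{-\tau}$.

Suppose that the short games contain no unbalanced cycle. Then there is an integer vector $v$, of range at most $N$, such that $q_e=v_i-v_j+h_e$ vanishes for every short game $e$ oriented from $i$ to $j$. With $b'=\hat b-\hat\phi v$, every game satisfies

$$\eta_e=b_i'-b_j'+q_e\hat\phi.\tag{23}$$

Apply (11) to a proper nonempty set $U=\{i:b_i'>t\}$. By (23), every short game on its boundary contributes $+s_e$. There is at least one, and it outweighs all the long games together. The integer in (11) is therefore positive, and the short boundary games have $\sum s_e\ge1/2$. Integration over $t$ shows that the range of $b'$ is at most $2\sum_es_e|\eta_e|\le N$.

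Since $\tau>N$, equation (23) now gives $q_e\hat\phi>0$ for every long game. There is at least one long game, because Assumption A provides an unbalanced cycle. Hence $\sum_eq_ef_e$ is nonzero and has absolute value at most $N(N+1)e^{-\tau}<1$. But the likelihood equation in the direction $(v,1)$ says that this sum is an integer, a contradiction. □

PROOF OF LEMMA 4. By concavity, it is enough to bound the negative second derivative of $\ell$ in a direction $(v,\psi)$ below by $2\mu\|(v,\psi)\|^2$ at all points with $d(z)\le1$.

At such a point, a game $e$ oriented from $i$ to $j$ contributes at least

$$c\exp(-a_e-|\hat\phi|)\,(v_i-v_j+h\psi)^2\tag{24}$$

for some $h\in\{0,\pm1\}$, with $h=h_e$ in model (2). In models (1)–(3), this follows from $\sigma(\xi)\sigma(-\xi)\ge e^{-|\xi|}/4$. In model (4), the contribution is the variance of a variable taking the values $v_i-v_j$, $\psi$ and $v_j-v_i$. It is at least

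$$p_0p_+(v_i-v_j-\psi)^2+p_0p_-(v_i-v_j+\psi)^2,\tag{25}$$

and the first term gives (24).

Next we control $\psi$. In model (2), a signed sum of the linear forms in (24) around the cycle of Lemma 3(b) is a nonzero integer multiple of $\psi$. In model (3), the factor $1-e^{-2\phi}$ of a tie contributes $\psi^2/\sinh^2\phi\ge e^{-CN}\psi^2$. In model (4), a tied game has length $O(N)$, by (6), Theorem 4(b) and $\ell(\hat z)\ge-2N$. For that game, (25) is at least $e^{-CN}\psi^2$.

Finally, sum the linear forms along paths of games of length at most $B$, which exist by Lemma 3(a). This controls every $v_i-v_j$ at the cost of a factor $N^C$. We obtain $\mu\ge N^{-C}e^{-B-C\Lambda}$, as required.

Under Assumption H, there is a directed path of wins from the lowest team to the highest. In model (2), choose it from the away wins if $\hat\phi\ge0$ and from the home wins otherwise. Each win $i\to j$ on this path has probability at most $\exp(\hat b_i-\hat b_j)$. The range of the heights is therefore at most $-\ell(\hat z)\le2N$, and the argument above applies with $B=2N$. □

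PROOF OF LEMMA 5. Let $\Gamma$ be the gain in $\ell$ over the iteration. By (10), every change $\delta_i$ satisfies $\min(1,|\delta_i|)\le\sqrt{6\Gamma}$. At the point where team $i$ is updated,

$$|W_i-E_i|\le\max(W_i,E_i)\min(1,|\delta_i|)\le2N\sqrt{6\Gamma}.$$

The same bound holds for $\partial\ell/\partial\phi$ at the update of $\theta$ in models (2) and (4).

In model (3), equation (9) and $Y\le2N$ give $\phi\ge1/(3N)$ after the first iteration. As a function of the change $\delta$ in $\phi$, the minorizing function is, up to a constant,

$$Q(\delta)=T\ln(e^{2\phi+2\delta}-1)-\theta Ye^\delta,\qquad\text{where }\theta Y\le2N.$$

We have $|Q'(0)|\le7N^2$, and $|Q''(\delta)|\le42N^3$ for $|\delta|\le1/(6N)$. The trial value $\delta=Q'(0)/(42N^3)$ shows that $\Gamma\ge Q'(0)^2/(84N^3)$, and $Q'(0)=\partial\ell/\partial\phi$.

Each partial derivative is thus at most $N^C\sqrt\Gamma$ in absolute value when its coordinate is updated. Only $b$ has changed between $z^{(k)}$ and that point. Apart from a term depending on $\phi$ alone, each game contributes a bounded Lipschitz function of $b$ to the gradient. The partial derivatives at the two points therefore differ by at most $CN\sqrt\Gamma$. □

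PROOF OF LEMMA 6. By (20), $\hat b_{x'}=\hat b_x$ and $\hat b_{n'}=\hat b_n$. The games $n\to x$ and $x\to0$ have the same strictly concave log-likelihood as a function of the difference between winner and loser. So $\hat b_x$ is the midpoint of $\hat b_0$ and $\hat b_n$.

*The basic model.* Part (b) is trivial. The likelihood equations show that each difference $a=\hat b_i-\hat b_{i-1}$ solves

$$5\sigma(-a)+\sigma(-D)=1.$$

These differences are equal and exceed $\ln4$. Hence $D\ge n\ln2$ and $a=\ln4+o(1)$, where $n=N/5-O(\ln N)$. The wins outside the $M$ draws contribute a nonnegative total to $\sum_iW_i(\hat b_i-\hat b_x)$, and those draws contribute $2MD$. Thus $-\hat b_x\ge2MD/N\ge M/4$, which proves (a).

Team $n$ has the greatest height, so the standard start dominates the fixed point $\hat\gamma/\hat\gamma_n$. Order preservation gives $b_n^{(k)}\ge0$ for all $k$.

The gap $G$ is the sum over games of the nonnegative differences between the tangent to $\ell_e$ at $\hat z$ and $\ell_e$ itself. The games of the frame and the draws have bounded lengths. So if $G_k\le N^{-2}$, the difference in $b$ across each of them is within $O(1/N)$ of its fitted value. The errors $b_i^{(k)}-\hat b_i$ then agree to within $O(1)$ for all teams except $x$ and $x'$. By (6), the errors of these two teams differ from the others by $O(N)$, and their share of the weight is $O(1/N)$. Now (21) gives $b_n^{(k)}=\hat b_n+O(1)$, which proves (c).

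*The generalized models.* Suppose that $\ell(z)\ge-2N$. The margins on the triangle sum to $-\phi$, and those on the long cycle sum to $5\phi$. By (6), the negative parts of the margins on either cycle sum to at most $2N$. Hence $|\phi|\le2N$, which is (b). Moreover, the absolute margins on the two cycles sum to $O(N)$.

It follows that the team $j$ steps from team 0 along either path has $b$ value $b_0+j\phi+O(N)$. The triangle lies within $O(N)$ of $b_0$. By (6), team $n'$ lies within $O(N)$ of $b_n$, and both $x$ and $x'$ lie in $[b_0-CN,\ b_n+CN]$. In particular, $n\phi\ge-CN$.

The interior teams of each path have equal weights $W_i$. Let $\vartheta$ be the share of the total weight that comes from the $M$ draws, so that $cM/N\le\vartheta\le CM/N$. Averaging gives

$$\bar b=b_0+(1+\vartheta)\frac{n\phi}2+O(N),\qquad b_n-\bar b=(1-\vartheta)\frac{n\phi}2+O(N).\tag{26}$$

Together with (21) and $n\phi\ge-CN$, this proves the first assertion of (c).

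It remains to locate $\phi$. Inequality (6), with Jensen's inequality on the long cycle, gives

$$\ell(z)\le J(\phi):=L\ln\sigma(5\phi/L)-\phi.$$

The concave function $J$ is maximized at $\phi^*=\kappa L$, and $J''\le-c/N$ within distance 1 of $\phi^*$.

Define $z^*$ by taking $\phi=\phi^*$, all margins on the long cycle equal to $\ln4$, and all margins on the triangle equal to $-\phi^*/3$. Place $n'$ level with $n$, and place $x$ and $x'$ midway between $0$ and $n$. Substitution in the game probabilities gives

$$\ell(z^*)\ge J(\phi^*)-O(Ne^{-\phi^*/3})\ge J(\phi^*)-N^{-2}.$$

Every $z$ with $G(z)\le N^{-2}$ therefore has $J(\phi)\ge J(\phi^*)-2N^{-2}$, and so $|\phi-\phi^*|\le1$. This applies in particular to $\hat z$. The second assertion of (c) now follows from (21) and (26).

Finally, $n=N/2-O(\ln N)$, so

$$D=\frac{n\hat\phi}2+O(N)=\frac{\kappa N^2}4-O(N\ln N),\qquad\hat b_x=-\vartheta\frac{n\hat\phi}2+O(N)\le-cMN.$$

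Since $\kappa/4=(\ln2)/10$, this proves (a). □
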